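\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{^{\mathrm T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\CB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}

\title{A Short Proof of the Sample Complexity Bound\\
for the Sign-Perturbed Sums Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

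\begin{abstract}
We give an elementary proof of the bound of Szentp\'eteri and Cs\'aji on the
diameters of Sign-Perturbed Sums (SPS) confidence regions for linear
regression. Around the least squares estimate, each perturbed sum is an affine
function of the parameter. Treating its intercept and slope as one random
vector reduces the problem to the Cauchy--Schwarz inequality and a Gaussian
integral. Neither the geometry of the underlying ellipsoids nor any matrix
concentration inequality is needed, and the constants improve. The original
statement has a misplaced breakpoint, which makes it false for some failure
probabilities below $10^{-97}$. We prove the corrected statement in full and
show by an example that a correction is unavoidable.
\end{abstract}

\noindent\emph{Key words:} linear regression, confidence regions, sample
complexity, subgaussian vectors

\section{Introduction}

A model estimated from noisy data is of limited use without a statement of its
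accuracy. In system identification, such statements traditionally come from
\emph{asymptotic} theory \cite{Ljung}, so their confidence levels are only
approximate. The \emph{Sign-Perturbed Sums} (SPS) method \cite{CCW} attains
the prescribed level \emph{exactly}, at every sample size, provided that the
noises are independent and symmetric.

Exact coverage says nothing about the size of a region. Strong consistency of
SPS was established in \cite{WCC}, and finite-sample bounds for a scalar
parameter were obtained in \cite{SCscalar}. The general case is due to
Szentp\'eteri and Cs\'aji \cite[Theorem 2]{SC}, who gave an explicit bound of
order $1/\sqrt n$ on the diameter, where $n$ is the sample size. Their proof
writes the region defined by two sums as a possibly degenerate ellipsoid and
shows, by a calculation with pseudoinverses, that its size is governed by an
orthogonal projection of the noise. It then combines a subexponential tail
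bound with the matrix Hoeffding inequality. They extended the analysis to
outer ellipsoids in \cite{SCeoa}, using semidefinite duality, and to ridge
regression in \cite{SCridge}.

The proof given here draws on several known ideas. Coordinates centred at the
\emph{least squares} (LS) estimate come from \cite[Section VI]{CCW}. The
sign-perturbed Gram matrix and the final union bound are as in \cite{SC}. For
the estimation of a mean, Arlot, Blanchard and Roquain \cite{ABR} split a
sign-flipped sum into a residual part and a multiple of the estimation error.
Zinovev \cite[Section 4.1]{Zinovev} applies the triangle inequality to this
splitting to enclose the exact region in a ball, and our first step is the
regression analogue of that argument. The use of an auxiliary Gaussian vector
to bound a squared norm follows Hsu, Kakade and Zhang \cite{HKZ}; see also
\cite{MS}. What we add is to control the two parts \emph{jointly}. The bound
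of \cite{SC}, including the form of its denominator, then comes from solving
one linear equation for the squared radius.

This note makes two \emph{main contributions}:
\begin{enumerate}
\item A short, self-contained proof of the sample complexity bound is given,
with smaller constants and with no stronger condition on the sample size.
\item The breakpoint between the two cases of \cite[Theorem 2]{SC} is shown to
be misplaced, and its admissible range is determined up to a small factor.
\end{enumerate}

Sections \ref{sec:setting} and \ref{sec:sps} recall the model and the
algorithm. The bound is stated and proved in Section \ref{sec:main}, its
constants are evaluated in Section \ref{sec:numerical}, and Section
\ref{sec:conclusion} contains closing remarks.

\section{Problem Setting}\label{sec:setting}

We work with the model and the hypotheses of \cite{SC}.

\subsection{Data Generation}

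The observations are
\[
Y_t \doteq \varphi_t\tr\theta^*+W_t,\qquad t=1,\dots,n,
\]
with deterministic regressors $\varphi_t\in\BR^d$, an unknown parameter
$\theta^*\in\BR^d$, random noises $W_t$, and $n\ge d$. Let $\Phi_n$ be the
matrix with rows $\varphi_t\tr$, let $y_n$ and $w_n$ be the vectors with
entries $Y_t$ and $W_t$, and put
\[
R_n\doteq\Phi_n\tr\Phi_n,\qquad \bar R_n\doteq R_n/n,\qquad
\hat\theta_n\doteq R_n^{-1}\Phi_n\tr y_n .
\]
We write $\norm{\cdot}$ for the Euclidean norm, $\vect(M)$ for the vector of
the entries of a matrix $M$, and $\fro M\doteq\norm{\vect(M)}$ for the
Frobenius norm.

\subsection{Assumptions}

\begin{assumption}\label{A1}
The noises are independent, nonatomic, symmetric about zero and
$\sigma$-subgaussian: $\BE\exp(\lambda W_t)\le\exp(\lambda^2\sigma^2/2)$ for
every $\lambda\in\BR$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{A2}
Any $d$ of the regressors are linearly independent.
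\end{assumption}

\begin{assumption}\label{A3}
For some $\lambda_0>0$ and all $n\ge d$, we have
$\lambda_{\min}(\bar R_n)\ge\lambda_0$.
\end{assumption}

\begin{assumption}\label{A4}
For some $\kappa>0$ and $0<\rho\le1$, and all $n\ge d$, the coherence of
$\Phi_n$ satisfies
\[
\frac nd\,\max_{1\le t\le n}\varphi_t\tr R_n^{-1}\varphi_t\le\kappa\,n^{1-\rho}.
\]
\end{assumption}

In \cite{SC}, \ref{A4} is written with the squared row norms of the
orthonormal factor in the thin QR-decomposition of $\Phi_n$. These are the
same numbers, namely the diagonal entries of the orthogonal projection onto
the range of $\Phi_n$. Our proof does not use \ref{A2}, symmetry or
nonatomicity.

\section{The Sign-Perturbed Sums Algorithm}\label{sec:sps}

The \emph{initialization} fixes integers $m>q>0$ and the level $p=1-q/m$.
Independently of the data, it draws i.i.d.\ uniform signs
$\alpha_{i,t}\in\{-1,1\}$ for $1\le i\le m-1$ and $1\le t\le n$, and a uniform
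random permutation $\pi$ of $\{0,\dots,m-1\}$. Let $D_0\doteq I$ and
$D_i\doteq\diag(\alpha_{i,1},\dots,\alpha_{i,n})$.

Given a candidate $\theta$, the \emph{indicator} evaluates the sums
\[
S_i(\theta)\doteq\tfrac1n\,\bar R_n^{-1/2}\,\Phi_n\tr D_i\,(y_n-\Phi_n\theta),
\qquad i=0,\dots,m-1,
\]
and the rank
\[
\mathcal R(\theta)\doteq 1+\#\bigl\{\,i\ge1:
\norm{S_0(\theta)}^2\succ_\pi\norm{S_i(\theta)}^2\,\bigr\},
\]
where $\succ_\pi$ means $>$, with ties decided by $\pi$. The confidence region
is
\[
\CC_{p,n}\doteq\{\,\theta\in\BR^d:\mathcal R(\theta)\le m-q\,\}.
\]
It contains $\theta^*$ with probability exactly $p$ \cite{CCW}, although we
shall not need this fact.

\section{Sample Complexity of SPS}\label{sec:main}

Our main result places the region in a ball around the LS estimate. Suprema
over the empty set are taken to be zero.

\begin{theorem}\label{thm:main}
Assume \ref{A1}, \ref{A3} and \ref{A4}. For $\delta\in(0,1)$, let
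\[
\eta\doteq\frac{\delta}{m-q},\qquad
\tau\doteq 2d\ln4+2\min\{d,2\}\ln(1/\eta).
\]
If $n^\rho>\kappa d\tau$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{\theta\in\CC_{p,n}}\norm{\theta-\hat\theta_n}\le
\frac{\sigma\sqrt\tau}{\bigl(n^{1-\rho}\lambda_0\,(n^\rho-\kappa d\tau)\bigr)^{1/2}}.
\end{equation}
\end{theorem}

The diameter bound of \cite{SC}, and with it the $\mathcal O(1/\sqrt n)$ rate,
follows by comparing constants. We state it with the breakpoint as a parameter
$\ell$, and read a bound with zero denominator as $+\infty$.

\begin{corollary}\label{cor:diam}
Assume \ref{A1}, \ref{A3} and \ref{A4}, let $0<\ell\le64d^2$, and define
\[
f(\eta)\doteq
\begin{cases}
\sigma\bigl(8d\ln^{1/2}(4/\eta)+d\bigr)^{1/2}, & \eta\ge4e^{-\ell},\\[1mm]
\sigma\bigl(8\ln(4/\eta)+d\bigr)^{1/2}, & \eta<4e^{-\ell},
\end{cases}
\qquad
g(\eta)\doteq2\kappa d^2\ln(4d/\eta).
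\]
For $\delta\in(0,1)$, $\eta=\delta/(m-q)$ and $n\ge\lceil g^{1/\rho}(\eta)\rceil$,
with probability at least $1-\delta$,
\begin{equation}\label{eq:diam}
\sup_{\theta_1,\theta_2\in\CC_{p,n}}\norm{\theta_1-\theta_2}\le
\frac{4f(\eta)}{\bigl(n^{1-\rho}\lambda_0\,(n^\rho-g(\eta))\bigr)^{1/2}}.
\end{equation}
\end{corollary}

\begin{proof}
Let $L\doteq\ln(4/\eta)$. Since $\tau\le2dL$, we have $\kappa d\tau\le g(\eta)$.
Also $\tau\le4(d+L)$. Doubling \eqref{eq:main} therefore gives \eqref{eq:diam}
with $\sigma(L+d)^{1/2}$ in place of $f(\eta)$. This never exceeds the second
branch of $f$. On the first branch $L\le64d^2$, so $L\le8d\sqrt L$, and it
does not exceed that branch either.
\end{proof}

Theorem 2 of \cite{SC} is inequality \eqref{eq:diam} under \ref{A1}--\ref{A4},
printed with $\ell=(nd\lambda_0)^2$. This value comes from a scaling slip in
\cite[Lemma 2]{SC}. The tail bound used there changes regime when the
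deviation $n\lambda_0\varepsilon$ reaches $8\sigma^2d^2$, but the lemma
compares $\varepsilon$ itself with that number. Restoring the factor
$n\lambda_0$ gives $\ell=d^2$, which Corollary \ref{cor:diam} covers in full.
Moreover, the choice $\ell=\min\{(nd\lambda_0)^2,64d^2\}$ gives the inequality
exactly as printed, unless $64d^2<\ln(4/\eta)\le(nd\lambda_0)^2$. An exception
of this kind is necessary.

\begin{proposition}\label{prop:break}
\textup{(a)} Corollary \ref{cor:diam} remains true for all $\ell\le225d^2$.
\textup{(b)} There is a model with $d=\lambda_0=1$, satisfying
\ref{A1}--\ref{A4}, in which its conclusion fails whenever $\ell\ge289$ and
$n\ge57800$. In particular, it fails for $\ell=(nd\lambda_0)^2$.
\end{proposition}

Proposition \ref{prop:break} is proved in Appendix \ref{app:break}. It plays
no role in the argument below.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
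We first write the sums as affine functions and bound the exponential moments
of their coefficients. We then show that, with probability at least $1-\eta$,
a given perturbed sum is shorter than $S_0$ everywhere outside a fixed ball.
A union bound finishes the proof.

\smallskip
\emph{Step i)} Let $U\doteq\Phi_nR_n^{-1/2}$ have rows $u_t\tr$, and let
$h\doteq\kappa d\,n^{-\rho}$. Then $U\tr U=I$, and \ref{A4} says that
$\norm{u_t}^2\le h$. In the coordinates
$x\doteq R_n^{1/2}(\hat\theta_n-\theta)$ we have
$y_n-\Phi_n\theta=(I-UU\tr)w_n+Ux$. Multiplying by $U\tr D_i$ gives
\begin{equation}\label{eq:affine}
\sqrt n\,S_0(\theta)=x,\qquad \sqrt n\,S_i(\theta)=\xi_i+K_ix\quad(i\ge1),
\end{equation}
where
\[
\xi_i\doteq U\tr D_i(I-UU\tr)w_n,\qquad
K_i\doteq U\tr D_iU=\sum_{t=1}^n\alpha_{i,t}\,u_tu_t\tr .
\]

\emph{Step ii)} We stack the intercept and the slope into one vector,
\[
V_i\doteq\bigl(\xi_i/\sigma,\ \vect(K_i)/\sqrt h\,\bigr)\in\BR^{d+d^2}.
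\]

\begin{lemma}\label{lem:mgf}
For $i\ge1$ and every $v\in\BR^{d+d^2}$,
\[
\BE\exp(v\tr V_i)\le\exp(\norm v^2/2)
\qquad\text{and}\qquad
\BE\exp(\norm{V_i}^2/4)\le2^d .
\]
\end{lemma}

\noindent This is a direct computation, carried out in Appendix \ref{app:mgf}.

\smallskip
\emph{Step iii)} Since $h\tau<1$, we can define $r>0$ by
\begin{equation}\label{eq:r}
r^2=\tau\,(\sigma^2+hr^2),\qquad\text{that is,}\qquad
r^2=\frac{\sigma^2\tau}{1-h\tau}.
\end{equation}
Consider the event $\CB_i\doteq\{\norm{\xi_i}+r\fro{K_i}\ge r\}$. If it does
not occur, then
\begin{equation}\label{eq:reject}
\norm{\xi_i+K_ix}\le\bigl(\norm{\xi_i}/r+\fro{K_i}\bigr)\norm x<\norm x
\qquad\text{for all }\norm x\ge r .
\end{equation}
We claim that $\BP(\CB_i)\le\eta$. By the Cauchy--Schwarz inequality and
\eqref{eq:r},
\[
\norm{\xi_i}+r\fro{K_i}\le(\sigma^2+hr^2)^{1/2}\,\norm{V_i}
=r\norm{V_i}/\sqrt\tau .
\]
For $d\ge2$, Markov's inequality and Lemma \ref{lem:mgf} now give
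\[
\BP(\CB_i)\le\BP(\norm{V_i}^2\ge\tau)\le2^de^{-\tau/4}=\eta .
\]
For $d=1$, $\CB_i$ is the union of the four events $\{\pm\xi_i\pm rK_i\ge r\}$.
They can be written as $\{v\tr V_i\ge\tau\}$ with
$v=(\tau/r)(\pm\sigma,\pm r\sqrt h)$, and $\norm v^2=\tau$ by \eqref{eq:r}. By
Markov's inequality and Lemma \ref{lem:mgf}, each has probability at most
$e^{-\tau/2}=\eta/4$. This proves the claim.

\smallskip
\emph{Step iv)} With probability at least $1-(m-q)\eta=1-\delta$, none of
$\CB_1,\dots,\CB_{m-q}$ occurs. By \eqref{eq:affine} and \eqref{eq:reject},
every $\theta$ with $\norm x\ge r$ then has $\mathcal R(\theta)\ge m-q+1$,
however ties are broken. Hence, by \ref{A3}, every $\theta\in\CC_{p,n}$
satisfies
\[
n\lambda_0\norm{\theta-\hat\theta_n}^2\le\norm x^2<\frac{\sigma^2\tau}{1-h\tau},
\]
which gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The proof also covers the outer ellipsoid of \cite{CCW}, whose size is the
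subject of \cite[Theorem 3]{SCeoa}. That set is
$\{\theta:\norm{S_0(\theta)}^2\le\gamma\}$, where $\gamma$ is the $q$th largest
of the $m-1$ numbers
$\sup\{\norm{S_0(\theta)}^2:\norm{S_0(\theta)}\le\norm{S_i(\theta)}\}$. On the
event of Step iv), at least $m-q$ of them are at most $r^2/n$. Thus
$\gamma\le r^2/n$, and \eqref{eq:main} holds for the ellipsoid as well.
\end{remark}

\section{Numerical Comparison}\label{sec:numerical}

The experiment in \cite{SC} uses $d=2$, $m=2$, $q=1$, $\rho=1$ and
$\delta=0.1$, so that $\tau=4\ln40$. For these values, the diameter bounds
given by Theorem \ref{thm:main} and by the first branch of \eqref{eq:diam} are
approximately
\[
\frac{7.7\,\sigma}{\sqrt{\lambda_0(n-29.5\,\kappa)}}
\qquad\text{and}\qquad
\frac{22.9\,\sigma}{\sqrt{\lambda_0(n-35.1\,\kappa)}},
\]
respectively. The shorter argument thus gains a factor of about three.

Our condition $n^\rho>\kappa d\tau$ still grows quadratically with $d$, as
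does the one in \cite{SC}. In \cite{SCridge}, a sharper use of the matrix
Hoeffding inequality lowers the threshold for the outer ellipsoid to
$2\kappa d\ln(4d/\eta)$. We do not recover that refinement for large $d$.

\section{Conclusion}\label{sec:conclusion}

We have derived the \emph{sample complexity} bound for SPS without describing
the shape of the region. It suffices to know that the intercept and the slope
of a perturbed sum are \emph{jointly} small. Unbounded regions and ties need
no separate treatment, and the outer ellipsoid is covered by the same
argument. The two-case function $f$ of \cite{SC} can be replaced, for every
failure probability, by the single expression $\sigma(\ln(4/\eta)+d)^{1/2}$.

The proof relies on the regressors not depending on the noise. Whether it has
an equally short counterpart for systems under feedback is left open.

\appendix

\section{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}

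We drop the index $i$. Put $z_t\doteq\vect(u_tu_t\tr)/\sqrt h$, so that
$V=(\xi/\sigma,\sum_t\alpha_tz_t)$, and write $v=(a,b)$ accordingly. Given the
signs, $a\tr\xi$ is the inner product of $w_n$ with the fixed vector
$(I-UU\tr)DUa$, whose norm is at most $\norm a$. Thus \ref{A1} gives
$\BE[\exp(a\tr\xi/\sigma)\mid D]\le\exp(\norm a^2/2)$. Averaging over the
signs and using $\cosh y\le e^{y^2/2}$, we get
\begin{equation}\label{eq:gamma}
\BE\exp(v\tr V)\le e^{\norm a^2/2}\prod_t\cosh(b\tr z_t)
\le\exp(v\tr\Gamma v/2),
\qquad
\Gamma\doteq\diag\Bigl(I_d,\ \sum_tz_tz_t\tr\Bigr).
\end{equation}
Since $\norm{u_t}^2\le h$ and $\sum_tu_tu_t\tr=I$, for $b=\vect(M)$ we have
\[
\sum_t(b\tr z_t)^2=\frac1h\sum_t(u_t\tr Mu_t)^2\le\sum_t\norm{Mu_t}^2=\norm b^2,
\qquad
\sum_t\norm{z_t}^2=\frac1h\sum_t\norm{u_t}^4\le d .
\]
So the eigenvalues $\gamma_j$ of $\Gamma$ lie in $[0,1]$, which proves the
first inequality, and $\trace\Gamma\le2d$.

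Let $G$ be a standard Gaussian vector in $\BR^{d+d^2}$, independent of $V$,
and let $0<s<1$. Applying \eqref{eq:gamma} conditionally on $G$, we obtain
\begin{equation}\label{eq:gauss}
\BE\,e^{s\norm V^2/2}=\BE\,e^{\sqrt s\,G\tr V}\le\BE\,e^{s\,G\tr\Gamma G/2}
=\prod_j(1-s\gamma_j)^{-1/2}\le(1-s)^{-d}.
\end{equation}
The last step uses $(1-s)^\gamma\le1-s\gamma$ for $\gamma\in[0,1]$, which
holds by convexity. Taking $s=1/2$ proves the second inequality. \qed

\section{Proof of Proposition \ref{prop:break}}\label{app:break}

(a) Only the first branch of $f$ with $8d<\sqrt L\le15d$ remains, where
$L=\ln(4/\eta)$. By \eqref{eq:gauss} with $s=24/25$, we have
$\BP(\norm{V_i}^2\ge\tau')\le\eta$ for
$\tau'\doteq\frac{25}{12}\ln(25^d/\eta)$. The Cauchy--Schwarz argument of
Step iii) is valid for every $d$, so Theorem \ref{thm:main} also holds with
$\tau'$, and hence with $\min\{\tau,\tau'\}$, in place of $\tau$. Now
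\eqref{eq:diam} follows from $\kappa d\tau\le g(\eta)$ and
\[
\tau'\le7d+\tfrac{25}{12}L\le7d+\tfrac{125}{4}\,d\sqrt L
\le4d+32d\sqrt L=4f(\eta)^2/\sigma^2 .
\]

(b) Let $d=1$, $\varphi_t=1$, and let the noises be independent standard
Gaussians. Then \ref{A1}--\ref{A4} hold with $\sigma=\lambda_0=\kappa=\rho=1$.
Take $m=2$, $q=1$ and $\delta=4e^{-289}$. For $\ell\ge289$ we have
$f(\delta)=\sqrt{137}$ and $g(\delta)=578$. Thus, for $n\ge57800$, the
right-hand side of \eqref{eq:diam} is at most
$4\sqrt{137/(0.99\,n)}<47.2/\sqrt n$.

With probability $1-2^{1-n}\ge1/2$, the signs are not all equal. Condition on
any such signs, and drop the index $i=1$. Then $|K|<1$, and $\xi$ is a centred
Gaussian with variance $\norm{(I-UU\tr)DU}^2=1-K^2$. So
$Z\doteq\xi/\sqrt{1-K^2}$ is standard Gaussian. By \eqref{eq:affine}, the
region contains every $\theta$ with $|x|<|\xi+Kx|$, that is, with $x$ strictly
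between $-\xi/(1+K)$ and $\xi/(1-K)$. Its diameter is therefore at least
\[
\frac{2|\xi|}{(1-K^2)\sqrt n}\ge\frac{2|Z|}{\sqrt n}.
\]
As $23.7^2/2<281$, inequality \eqref{eq:diam} is violated with probability at
least
\[
\tfrac12\,\BP\bigl(23.6\le|Z|\le23.7\bigr)\ge\frac{e^{-281}}{10\sqrt{2\pi}}
>100\,e^{-289},
\]
which exceeds $\delta$. \qed

\end{document}
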